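# ACCIDENTAL ZEROS OF THE BIAS AND THE LIMITS OF MODEL SELECTION IN BROADBAND ESTIMATION OF LONG MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order selection for the fractional exponential (FEXP) estimator of the memory parameter aims at $R_n$, the smallest mean squared error among the candidate orders. We ask whether this target can be reached. The series is Gaussian and the candidate orders run up to $n^{1/3}$. The cosine coefficients of the short-memory log spectrum are drawn independently from $N(0,\tau(k)^2)$ distributions and then held fixed. The scale $\tau$ decays regularly, at least as fast as $k^{-s}$ for some $s>3/2$ and at most exponentially. At certain orders the bias is then accidentally close to zero. If $\tau(k)=k^{-s}$, we show that $R_n=n^{-(2s+1)/(2s+2)+o(1)}$ almost surely, while the best exponent that any estimator achieves on a set of positive measure is $(2s-1)/(2s)$. Within our class of scales, an estimator with risk $O(R_n)$ for almost every spectrum exists if and only if $\tau(k)=O\{\exp(-c\log^2k)\}$ for some $c>0$. If $\tau(k)=\exp(-c\log^2k)$, the estimator selected by Mallows' criterion has risk asymptotic to $e^{1/(2c)}R_n$ almost everywhere, and outside a null set no estimator improves on this by more than the factor $\pi^2/6$.

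## 1. INTRODUCTION

Let $Y_0,\ldots,Y_{n-1}$, with $n$ even, be observed from a zero-mean stationary Gaussian series with spectral density

$$f(\omega)=|1-e^{-i\omega}|^{-2d}f^*(\omega),\qquad \log f^*(\omega)=\sum_{k=0}^\infty\gamma_k\cos(k\omega),$$

where $|d|<1/2$. The FEXP estimator $\hat d_h$ of Janacek (1982) truncates the cosine series at order $h$ and fits the resulting model to the whole log periodogram by least squares. Its theory for deterministic $h$ is due to Moulines and Soulier (1999) and Hurvich and Brodsky (2001).

For prediction and curve estimation, classical criteria perform asymptotically as well as the best fixed order. See Shibata (1980), Li (1987) and, for recent sharp results, Jirak and Köstenberger (2024). Moulines and Soulier (2000) proved such a result for the FEXP estimate of the spectrum. For estimating $d$, Iouditsky *et al.* (2001) and Hurvich *et al.* (2002) constructed selectors that come within a logarithmic factor of the minimax rate. Hurvich (2001) aimed instead at the best order for the spectrum at hand, and gave a local $C_L$ criterion that is asymptotically unbiased, up to constants, for the mean squared error of $\hat d_h$.

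Hurvich noticed that the bias of $\hat d_h$ can oscillate with $h$. His Assumption 1 keeps it from coming unusually close to zero. He remarked that faster rates might be available when the assumption fails, and also that stronger results on selection might hold when the $\gamma_k$ decay as a power.

These remarks lead to our question. How much does the best order gain from accidental near-zeros of the bias, and when does that gain put it beyond the reach of every estimator? We answer for almost every $f^*$ under Gaussian measures whose scales decay regularly (Assumption 1 below). Under power-law decay the gain is worth exactly one derivative of $f^*$, and no estimator can obtain it. The gain is bounded precisely when the decay is at least as fast as $\exp(-c\log^2k)$. In that range we find the exact efficiency of the ordinary, global $C_L$ criterion.

The closest ideas come from kernel density estimation. Hazelton (1998) and Sain and Scott (2002) studied bandwidths that annihilate the bias at a point, and Devroye and Lugosi (2000) showed that the best variable bandwidth cannot be imitated uniformly over densities. An order is discrete, so the size of the gain here depends on how closely a discrete path approaches zero. The lower bounds of Lepski (1990) and Brown and Low (1996) for adaptation concern worst cases, and Brown *et al.* (1997) showed that worst-case rates can be beaten at every fixed parameter. Our impossibility result holds at almost every fixed parameter.

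Section 2 defines the estimator and its benchmark. Section 3 states five Lemmas and proves the main results, and Section 4 gives examples. Appendix 1 treats the autoregressive example behind Hurvich's remark, and Appendix 2 proves the Lemmas.

## 2. THE FEXP ESTIMATOR AND ITS BENCHMARK

Put $\tilde n=n/2-1$, $\omega_j=2\pi j/n$, $f_j=f(\omega_j)$ and $I_j=(2\pi n)^{-1}|\sum_tY_te^{-it\omega_j}|^2$. Functions of frequency are identified with their vectors of values at $\omega_1,\ldots,\omega_{\tilde n}$. Let $y_j$ be $\log I_j$ plus Euler's constant, and write $y=\mu+\varepsilon$ with $\mu=\log f$. Set $\sigma^2=\pi^2/6$.

Let $V_k=\cos(k\omega)$ and $\tilde V=\log|2\sin(\omega/2)|$, and let $\mathcal S_h$ be the span of $V_0,\ldots,V_h,\tilde V$. Regress $y$ on these vectors. Then $-2\hat d_h$ is the coefficient of $\tilde V$, and $\mathrm{RSS}_h$ is the residual sum of squares. With $\bar h=\lfloor n^{1/3}\rfloor$, the benchmark is

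$$R_n=\min_{1\le h\le\bar h}\mathrm{MSE}(h),\qquad \mathrm{MSE}(h)=\mathrm E(\hat d_h-d)^2 .$$

Let $\hat h$ be the smallest minimizer, over the same range, of the global criterion

$$C_L^*(h)=\mathrm{RSS}_h+2\sigma^2h .$$

The leading term of the bias of $\hat d_h$ is

$$b_h=\frac{T_h}{2S_h},\qquad T_h=\sum_{k>h}\frac{\gamma_k}{k},\qquad S_h=\sum_{k>h}\frac1{k^2},$$

where $h\le1/S_h\le h+1$. If the $\gamma_k$ are independent and centred, $T_h$ is a random walk run backwards in $h$. Among about $h$ successive values, the smallest can be expected to be about $1/h$ times the typical one. This is the effect that we shall quantify.

## 3. THEORETICAL RESULTS

ASSUMPTION 1. *The coefficient $\gamma_0$ is fixed, and $\gamma_k=\tau(k)\xi_k$ for $k\ge1$, where the $\xi_k$ are independent standard normal and*

$$\tau(x)=\tau(1)\exp\Big\{-\int_1^x\frac{s(t)}{t}\,dt\Big\}>0 .$$

*The function $s$ is nondecreasing with $s(1)>3/2$, the ratio $s(x)/x$ is nonincreasing, and $s(x)/\log x\to\kappa\in[0,\infty]$.*

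Write $\Pi$ for the law of $\gamma=(\gamma_k)$ and $\tau_k=\tau(k)$. The symbols E and P refer to the data, with $(d,\gamma)$ fixed. "Almost every $(d,\gamma)$" refers to the product of Lebesgue measure and $\Pi$. Positive constants $c,C$ may depend on $\tau$ and, once they are fixed, on $d$ and $\gamma$. We write $A\asymp B$ for $cB\le A\le CB$.

Changing finitely many $\tau_k$ does not change the null sets of $\Pi$, so for almost-everywhere statements the conditions on $s$ are needed only for large $x$. Since $\sum k^2\tau_k^2\log^2k<\infty$, the Paley–Zygmund theorem shows that $\log f^*$ is almost surely continuously differentiable (Kahane, 1985).

For $\lambda\ge1$ and $v\ge0$, Assumption 1 gives

$$\tau(\lambda x)\le\lambda^{-s(x)}\tau(x),\qquad \tau(x+v)\ge e^{-vs(x)/x}\tau(x).\tag{1}$$

Define $q_h=\lceil h/s(h)\rceil+15$, the block $J_h=\{h+1,\ldots,h+q_h\}$, and $t_h=\sum_{k>h}\tau_k^2/k^2$, which is the $\Pi$-variance of $T_h$. By (1), uniformly for $k\in J_h$,

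$$k\asymp h,\qquad\tau_k\asymp\tau_h,\qquad q_h\asymp\frac h{s(h)},\qquad t_k\asymp t_h\asymp\frac{\tau_h^2}{h\,s(h)}.\tag{2}$$

For $u\ge0$ and large $n$, let $g_n(u)$ solve $n\tau(x)^2=x^{2u}$. Put $h_n=g_n(0)$, and note that $h_n\to\infty$ and $h_n=o(\bar h)$. If $u<u'$, $x=g_n(u')$ and $X=g_n(u)$, then $\int_x^X\{s(t)+u\}t^{-1}dt=(u'-u)\log x$. Hence

$$g_n(u)/g_n(u')\to e^{(u'-u)/\kappa},\tag{3}$$

where the limit is $1$ if $\kappa=\infty$ and $\infty$ if $\kappa=0$.

Our proofs rest on the following Lemmas. Lemmas 1 and 2 require only that $\log f^*$ be continuously differentiable. Put $\tilde\gamma_k=\gamma_k-T_{k-1}/(kS_{k-1})$.

LEMMA 1. *The following hold uniformly over orders up to $\bar h$.*

(a) *$\hat d_h=w_h'y$ for a vector $w_h\in\mathcal S_h$ with*

$$\|w_h\|^2=\frac{1+o(1)}{nS_h},\qquad w_h'\mu-d=\{1+o(1)\}b_h+o\{(h/n)^{1/2}\}.$$

*Also $\|w_h-w_l\|^2=\|w_h\|^2-\|w_l\|^2$ for $l<h$.*

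(b) *$\|u\|_\infty=O(n^{-1/4})\|u\|$ for $u\in\mathcal S_{\bar h}$.*

(c) *For $k\ge2$, $\mathrm{RSS}_{k-1}-\mathrm{RSS}_k=(u_k'y)^2$, where the $u_k\in\mathcal S_{\bar h}$ are orthonormal and $u_k'\mu=a_{nk}n^{1/2}\tilde\gamma_k+o(1)$ with $a_{nk}\asymp1$.*

LEMMA 2. *Uniformly over unit vectors $u\in\mathcal S_{\bar h}$, we have $\mathrm E(u'\varepsilon)\to0$, $\mathrm E(u'\varepsilon)^2\to\sigma^2$ and $\mathrm E(u'\varepsilon)^4=O(1)$. For large $n$ and every matrix $U$ with $q$ orthonormal columns in $\mathcal S_{\bar h}$,*

$$\mathrm P(\|U'\varepsilon\|>1.1\sigma q^{1/2}+t)\le Ce^{-ct},\qquad t\ge0 .$$

Lemmas 1 and 2 give, uniformly for $1\le h\le\bar h$,

$$\mathrm{MSE}(h)=\{1+o(1)\}\{b_h^2+\sigma^2/(nS_h)\}.\tag{4}$$

LEMMA 3. *Under Assumption 1, the following hold for $\Pi$-almost every $\gamma$.*

(a) *For each $\eta>0$ there is $c>0$ with $b_h^2\ge c\tau_h^2h^{-1-\eta}/s(h)$ for all $h$.*

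(b) *$b_h^2\le Ch\tau_h^2\ell_h/s(h)$ for all $h$, where $\ell_h=\log\log(16h)+\log s(h)$.*

(c) *$\sum_{k=2}^h\tilde\gamma_k^2/\tau_k^2=O(h)$, and $\sum_{k\in J_h}\tilde\gamma_k^2\ge cq_h\tau_h^2s(h)^{-1/2}$ for all large $h$.*

LEMMA 4. *Let Assumption 1 hold and put $l=l_i=\lceil\exp(i^{1/2})\rceil$. For $\Pi$-almost every $\gamma$ and all large $i$, there is an order $h\ge l$ with*

$$b_h^2\le C\tau_l^2s(l)/l,\qquad \tau_l/\tau_h=l^{o(1)} .$$

LEMMA 5. *Let $\rho_K(\omega)=\sum_{k>K}k^{-1}\cos(k\omega)$ and $\delta=(K/n)^{1/2}$, where $1\le K\le\bar h$. In the Gaussian model with spectral density $f\exp(2v\delta\rho_K)$, the Fisher information about $v$ at $v=0$ is at most $1+o(1)$. This is uniform for $|d|\le d_0<1/2$ and $\log f^*$ in a bounded subset of $C^1$.*

We first determine the benchmark.

THEOREM 1. *Under Assumption 1, for $\Pi$-almost every $\gamma$, every $d$ and every $\eta\in(0,1)$,*

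$$(1-\eta)\sigma^2g_n(1+\eta)\le nR_n\le(1+\eta)\sigma^2g_n(1-\eta)$$

*for all large $n$. In particular, $R_n\sim\sigma^2e^{-1/\kappa}h_n/n$ if $\kappa>0$.*

PROOF OF THEOREM 1. For the lower bound, let $x=g_n(1+\eta)$ and $\lambda=1+\eta/2$. If $h\le x/\lambda$, then (1) gives

$$\tau_h^2\ge\lambda^{2s(x/\lambda)}\tau(x)^2\ge c\,s(h)\tau(x)^2 .$$

By Lemma 3(a), $nb_h^2\ge cx^{2+2\eta}x^{-1-\eta}$, which is of larger order than $x$. If $h>x/\lambda$, the variance term in (4) is at least $\sigma^2x/(\lambda n)$. This proves the lower bound.

For the upper bound, let $x=g_n(1-\eta/2)$, and let $l$ be the first $l_i$ exceeding $(1+\eta/2)x$. Then $\lambda=l/x\to1+\eta/2$. The order $h$ of Lemma 4 satisfies

$$nb_h^2\le Cn\tau(x)^2\lambda^{-2s(x)}s(x)/x\le Cx^{1-\eta}=o(x).$$

Put $z=h/\lambda\ge x$. Since $s$ is nondecreasing, $\tau(x)/\tau(z)\le\tau_l/\tau_h=x^{o(1)}$. By (1), this forces $z=x^{1+o(1)}$. Therefore $n\tau(z)^2\ge x^{2-\eta-o(1)}\ge z^{2-2\eta}$ for large $n$, which means that $z\le g_n(1-\eta)$. Thus $h\le\lambda g_n(1-\eta)\le\bar h$, and (4) gives the upper bound.

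The last assertion follows from (3) on letting $\eta\to0$. ∎

For a power law, the benchmark remains random after normalization.

THEOREM 2. *Let $\tau(x)=x^{-s}$ with $s>3/2$, and put $\nu=2s+1$. Let $L$ be the local time at zero of a standard Brownian motion, normalized as an occupation density, and define*

$$\Lambda_z=\int_0^\infty\frac4{\nu t}\{z-\sigma^2(\nu t)^{-1/\nu}\}_+^{1/2}\,dL_t .$$

*Then $0<\Lambda_1<\infty$ almost surely, and for every $d$ and $z>0$,*

$$\Pi\{n^{(2s+1)/(2s+2)}R_n>z\}\to\mathbb E\exp(-z^{s+1}\Lambda_1).$$

PROOF OF THEOREM 2. Put $g=n^{1/(2s+2)}$, and let $N$ count the orders with $nb_h^2+\sigma^2h\le zg$. These are the $h\le zg/\sigma^2$ for which

$$|T_h|\le a_h=2S_h\{(zg-\sigma^2h)/n\}^{1/2}.$$

The process $T_h$ has independent Gaussian increments. So the probability that $k_1<\cdots<k_r$ are all counted is at most

$$\prod_{i=1}^r2a_{k_i}\{2\pi(t_{k_i}-t_{k_{i+1}})\}^{-1/2},\qquad t_{k_{r+1}}=0.\tag{5}$$

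Suppose that $k_i/g\to v_i$, with distinct limits in $(0,z/\sigma^2)$. The probability is then asymptotic to (5). Since $t_h\sim h^{-\nu}/\nu$, the product of $g^r$ and (5) tends to

$$\prod_{i=1}^r4v_i^{-1}(z-\sigma^2v_i)^{1/2}\{2\pi(v_i^{-\nu}-v_{i+1}^{-\nu})/\nu\}^{-1/2},\qquad v_{r+1}=\infty .\tag{6}$$

For $k<k'$ we have $t_k-t_{k'}\ge ck^{-\nu}(k'-k)/k'$, and $\nu>2$. Hence (5) is always at most

$$(C/g)^r\prod_{i<r}\{(k_{i+1}-k_i)/g\}^{-1/2}.$$

By Dirichlet's integral, $\mathrm E_\Pi\binom Nr\le C^r/\Gamma\{(r+1)/2\}$, which is summable in $r$. By dominated convergence, $\mathrm E_\Pi\binom Nr$ tends to the integral of (6) over $0<v_1<\cdots<v_r<z/\sigma^2$.

Substitute $t=v^{-\nu}/\nu$. By Kac's formula for the moments of local time, the integral is $\mathbb E\Lambda_z^r/r!$. Inclusion–exclusion now gives $\Pi(N=0)\to\mathbb Ee^{-\Lambda_z}$.

Brownian scaling shows that $\Lambda_z$ has the law of $z^{s+1}\Lambda_1$. The variable $\Lambda_1$ has finite mean, and it is positive by recurrence. The limit is therefore continuous in $z$, and (4) transfers it to $nR_n/g$. ∎

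The next bound applies to all estimators, including those that know $\tau$. It follows Le Cam's (1953) principle that superefficiency is confined to null sets. The direction of perturbation is the usual one for this model; see Iouditsky *et al.* (2001) and Kruijer and Rousseau (2012).

THEOREM 3. *Let Assumption 1 hold, and let $K_n$ be positive integers with $n\tau(K_n)^2\to\infty$. For any estimators $\tilde d_n$ based on $Y_0,\ldots,Y_{n-1}$,*

$$\limsup_n\,(n/K_n)\,\mathrm E(\tilde d_n-d)^2\ge1\qquad\text{for almost every }(d,\gamma).$$

PROOF OF THEOREM 3. Write $K=K_n$, $\delta=(K/n)^{1/2}$ and $\theta=(d,\gamma)$, and let $Q$ be the product measure. Note that $K\le h_n$ eventually.

If the assertion fails, there are $\zeta<1$, $n_0$ and a set $A$ with $Q(A)>0$ on which the risk is at most $\zeta\delta^2$ for all $n\ge n_0$. We may suppose that, on $A$, $|d|$ is bounded away from $1/2$ and $\log f^*$ is bounded in $C^1$.

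Fix $B>0$. For $|v|\le B$, obtain $\theta_v$ from $\theta$ by adding $v\delta$ to $d$ and subtracting $2v\delta/k$ from $\gamma_k$ for $1\le k\le K$. This multiplies $f$ by $\exp(2v\delta\rho_K)$. It changes $\log f^*$ by $O(\delta K)=o(1)$ in $C^1$. Since $k\tau_k$ decreases, the squared Cameron–Martin norm of the shift in $\gamma$ is

$$4v^2\delta^2\sum_{k\le K}(k\tau_k)^{-2}\le\frac{4B^2}{n\tau_K^2}\to0 .$$

The shifted measures thus converge to $Q$ in total variation, and each coordinate of the shift tends to zero. Approximating the indicator of $A$ by bounded continuous functions of finitely many coordinates, we obtain $Q\{\theta\in A:\theta_v\notin A\}\to0$ for each $v$. By Fubini's theorem, we can choose $\theta=\theta^{(n)}\in A$ so that the Lebesgue measure of $\{|v|\le B:\theta_v\notin A\}$ tends to zero.

Let $\hat v$ be $(\tilde d_n-d^{(n)})/\delta$, truncated to $[-B,B]$. Its risk at $\theta_v$ is at most $\zeta$ if $\theta_v\in A$, and at most $4B^2$ otherwise. Its Bayes risk under the density $B^{-1}\cos^2\{\pi v/(2B)\}$ is therefore at most $\zeta+o(1)$.

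The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the mean Fisher information and the prior information. The latter is $\pi^2/B^2$. Lemma 5 then gives $\zeta\ge(1+\pi^2/B^2)^{-1}$, which is false for large $B$. ∎

The global criterion nearly attains this bound without knowledge of $\tau$.

THEOREM 4. *Under Assumption 1, for $\Pi$-almost every $\gamma$ and every $d$,*

$$\mathrm E(\hat d_{\hat h}-d)^2=O(h_n\log\log n/n).$$

*If $s(x)/(\log\log x)^2\to\infty$, and in particular if $\kappa>0$, then $\mathrm E(\hat d_{\hat h}-d)^2\sim\sigma^2h_n/n$.*

PROOF OF THEOREM 4. Write $z_k=u_k'y=m_k+e_k$, where $m_k=u_k'\mu$ and $e_k=u_k'\varepsilon$. A set used as a subscript denotes a subvector. For $l<h$,

$$C_L^*(h)-C_L^*(l)=\sum_{l<k\le h}(2\sigma^2-z_k^2).\tag{7}$$

*Small orders.* Let $D_h=n\tau_h^2s(h)^{-1/2}$, which decreases in $h$. We claim that

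$$\mathrm ED_{\hat h}=O(1).\tag{8}$$

Let $h_*$ be an order beyond which the lower bound in Lemma 3(c) holds, and let $D$ be a large constant. Suppose that $h\ge h_*$ and $D_h\ge D$. Then $h\le h_n$, so all orders in $J=J_h$ are candidates. Lemmas 1(c) and 3(c) give $\|m_J\|\ge c(q_hD_h)^{1/2}$. By (7), $\hat h=h$ forces $\|z_J\|^2\le2\sigma^2q_h$. Lemma 2 therefore yields

$$D_h\mathrm P(\hat h=h)\le CD_h\exp\{-c(q_hD_h)^{1/2}\}\le C/(q_hD_h).$$

By (1), $D_{h+1}^{-1}-D_h^{-1}\ge(q_hD_h)^{-1}$. Telescoping all but the last term shows that the sum over these $h$ is bounded.

If $\hat h<h_*$, comparison with the order $h_*+q_{h_*}$ shows that $\|z_{J_{h_*}}\|\le C$. This has probability $O\{\exp(-cn^{1/2})\}$, while $D_1=O(n)$. The orders with $D_h<D$ contribute at most $D$, and (8) follows.

*Bias.* Lemma 3(b) gives $nb_h^2\le ChD_h\ell_hs(h)^{-1/2}$. For $h\ge h_n$ we have $hD_h\le h_n$, because $x\tau(x)^2$ decreases. Thus, by (8),

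$$n\mathrm Eb_{\hat h}^2\le C\max_{h\le h_n}\frac{h\ell_h}{s(h)^{1/2}}+Ch_n\max_{h_n\le h\le\bar h}\frac{\ell_h}{s(h)^{1/2}}.\tag{9}$$

This is always $O(h_n\log\log n)$. It is $o(h_n)$ under the additional condition, since then $\ell_hs(h)^{-1/2}\to0$.

*Large orders.* Let $\lambda>1$ be arbitrary if $s$ is unbounded, and a sufficiently large constant otherwise. Put $l=\lceil\lambda h_n\rceil$. For $h\ge\lambda l$ and large $n$, Lemmas 1(c) and 3(c) give

$$\sum_{l<k\le h}m_k^2\le\{C\lambda^{-2s(h_n)}+o(1)\}h\le(0.1\sigma)^2(h-l).$$

By (7), $\hat h=h$ then forces $\|e_{(l,h]}\|\ge1.3\sigma(h-l)^{1/2}$. Hence

$$\mathrm P(\hat h=h)\le C\exp(-ch^{1/2}),\qquad h\ge\lambda l.\tag{10}$$

*Stochastic error.* Put $M_h=w_h'\varepsilon$, with $w_0=0$. Lemmas 1(a) and 2 give $\mathrm E(M_h-M_j)^4\le C(\|w_h\|^2-\|w_j\|^2)^2$ for $j<h$. By the maximal inequality of Móricz (1976), such increment bounds imply

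$$\mathrm E\max_{j<k\le h}(M_k-M_j)^4\le C(\|w_h\|^2-\|w_j\|^2)^2.\tag{11}$$

From (10), (11) and the Cauchy–Schwarz inequality, $\mathrm E\hat h=O(h_n)$ and $\mathrm EM_{\hat h}^2=O(h_n/n)$. With (9) and Lemma 1(a), this proves the first assertion.

Under the additional condition, put $j=\lfloor h_n/\lambda\rfloor$. By (1), $D_j\to\infty$, so (8) gives $\mathrm P(\hat h\le j)\to0$. Consider separately the events $\hat h\le j$, $j<\hat h<\lambda l$ and $\hat h\ge\lambda l$. Then (10) and (11) give

$$\limsup_n\,(n/h_n)\,\mathrm E(M_{\hat h}-M_j)^2\le C(\lambda^2-\lambda^{-1}),$$

with $C$ independent of $\lambda$. Since $\mathrm EM_j^2\sim\sigma^2h_n/(\lambda n)$ and the bias is negligible, the result follows on letting $\lambda\downarrow1$. ∎

We can now answer the question posed in the Introduction.

COROLLARY 1. *Let Assumption 1 hold, and let $\tilde d_n$ be any sequence of estimators. The following hold for almost every $(d,\gamma)$.*

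(a) *If $\kappa>0$, then*

$$\frac{\mathrm E(\hat d_{\hat h}-d)^2}{R_n}\to e^{1/\kappa},\qquad\limsup_n\frac{\mathrm E(\tilde d_n-d)^2}{R_n}\ge\frac6{\pi^2}\,e^{1/\kappa}.$$

(b) *If $\kappa=0$, then $\limsup_n\mathrm E(\tilde d_n-d)^2/R_n=\infty$.*

PROOF OF COROLLARY 1. The limit in (a) follows from Theorems 1 and 4. For the inequality, use Theorem 3 with $K_n=\lfloor h_n/\lambda\rfloor$, which is permitted by (1), and let $\lambda\downarrow1$ along a sequence. For (b), take $K_n=\lfloor g_n(1/4)\rfloor$. Theorem 1 gives $nR_n=O\{g_n(1/2)\}$, which is $o(K_n)$ by (3). ∎

## 4. EXAMPLES

Under Assumption 1, $\log\{1/\tau(x)\}/\log^2x\to\kappa/2$. Thus $\kappa>0$ if and only if $\tau(x)=O\{\exp(-c\log^2x)\}$ for some $c>0$. Table 1 lists some cases, all of which follow from Theorems 1 and 4.

TABLE 1. ALMOST-EVERYWHERE RATIO OF THE RISK OF $\hat d_{\hat h}$ TO $R_n$

| $\tau(k)$ | $\kappa$ | $h_n$ | Ratio |
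|---|---|---|---|
| $k^{-s}$, $s>3/2$ | $0$ | $n^{1/(2s)}$ | $\le n^{1/\{2s(s+1)\}+o(1)}$ |
| $\exp(-c\log^pk)$, $1<p<2$ | $0$ | $\exp[\{\log n/(2c)\}^{1/p}]$ | $\to\infty$ |
| $\exp(-c\log^2k)$ | $2c$ | $\exp[\{\log n/(2c)\}^{1/2}]$ | $\to e^{1/(2c)}$ |
| $\exp(-ck^\beta)$, $0<\beta\le1$ | $\infty$ | $\{\log n/(2c)\}^{1/\beta}$ | $\to1$ |

Consider the first row. By Theorem 3 with $K_n=\lceil n^{1/(2s)-\eta/2}\rceil$ and small $\eta>0$, no estimator has risk $O(n^{-(2s-1)/(2s)-\eta})$ on a set of positive measure. Theorem 4 attains the exponent $(2s-1)/(2s)$. This is the familiar exponent $2\alpha/(2\alpha+1)$ for smoothness $\alpha=s-1/2$. The exponent of $R_n$ is the same expression with $\alpha+1$ in place of $\alpha$, so the best order gains one derivative. For $s=2$, the best fixed order has risk $n^{-5/6+o(1)}$, while no estimator improves on the exponent $3/4$.

In the third row, the lower bound in Corollary 1(a) exceeds one when $2c<1/\log(\pi^2/6)\approx2.009$. For such $c$, no estimator matches the best fixed order asymptotically, although $f^*$ is infinitely differentiable.

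## 5. DISCUSSION

Hurvich (2001) suggested that slower decay of the $\gamma_k$ might allow stronger results on order selection. For almost every spectrum in our model, the reverse holds for efficiency relative to the best fixed order. Under power-law decay, every criterion, local or global, loses a power of $n$ along a subsequence. This happens because the location of a near-zero of $b_h$ depends on coefficients too small to be estimated. It suggests judging a selector against $h_n/n$, and by that standard the global criterion performs well.

Our results have several limits. They concern fixed parameters outside a null set, so Theorem 4 does not conflict with the logarithmic price of uniform adaptation. They say nothing about a particular sequence such as $\gamma_k=k^{-s}$, whose bias never changes sign. We have not proved that the factor $6/\pi^2$ in Corollary 1(a) is attained. It is the usual efficiency of log-periodogram regression, and we expect a likelihood-based fit to recover it. Finally, the results are asymptotic, and we report no simulations.

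## APPENDIX 1

Hurvich's example of an oscillating bias is the AR(2) model with characteristic roots $ae^{\pm i\theta}$, for which $\gamma_k=4a^k\cos(k\theta)/k$. The faster rate that he envisaged does occur, but only for exceptional angles.

PROPOSITION 1. *Fix $a\in(0,1)$ and $d$. For a dense set of $\theta\in(0,\pi)$, $R_n=O(1/n)$. For almost every $\theta$, $R_n\sim\sigma^2\log n/\{2n\log(1/a)\}$.*

PROOF OF PROPOSITION 1. We have

$$T_h=\frac{4a^{h+1}}{(h+1)^2}\,\mathrm{Re}\{e^{i(h+1)\theta}G_h(\theta)\},\qquad G_h(\theta)=\sum_{j\ge0}\Big(1+\frac j{h+1}\Big)^{-2}a^je^{ij\theta}.$$

The function $G_h$ converges in $C^1$ to $(1-ae^{i\theta})^{-1}$. For large $h$, therefore, $b_h$ is a factor of exact order $a^h/h$ times $\cos\phi_h(\theta)$, where $\phi_h'=h+O(1)$. Every interval of length $C/h$ contains a zero of $b_h$. At such an angle, (4) gives $R_n=O(1/n)$.

The set where $|\cos\phi_h|\le h^{-2}$ has measure $O(h^{-2})$, and each $b_h$ has finitely many zeros. By the Borel–Cantelli lemma, almost every $\theta$ satisfies $ca^hh^{-3}\le|b_h|\le Ca^h$ for all $h$. Minimizing (4) completes the proof. ∎

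## APPENDIX 2

PROOF OF LEMMA 1. For a function $\phi$ on $(0,\pi]$, with TV denoting total variation,

$$\Big|\sum_{j=1}^{\tilde n}\phi(\omega_j)-\frac n{2\pi}\int_0^\pi\phi\Big|\le\mathrm{TV}(\phi;[\omega_1,\pi])+n\int_0^{\omega_1}|\phi| .\tag{12}$$

The derivative of $\rho_h$ is $-\cos\{(h+\frac12)\omega\}/\{2\sin(\omega/2)\}$. Summation by parts gives $|\rho_h(\omega)|\le C\log\{1+1/(h\omega)\}$. Thus $\rho_h$ has variation $O(\log n)$ on $[\omega_1,\pi]$, and $\int_0^\pi|\rho_h|=O\{\log(2h)/h\}$. Write $\mu^*=\log f^*$. From (12),

$$\|\rho_h\|^2=\tfrac n4S_h+O(\log^2n),\qquad\rho_h'\mu^*=\tfrac n4T_h+O(\log n),\qquad V_k'\mu^*=\tfrac n4\gamma_k+O(k)\quad(k\ge1),$$

where primes now denote transposition. Similarly, $V_k'\rho_h=O(\log n)$ for $k\le h$, and $V_k'\rho_{k-1}=n/(4k)+O(\log n)$.

The Gram matrix of $V_0,\ldots,V_h$ differs from $\mathrm{diag}(n/2,n/4,\ldots,n/4)$ by entries of modulus at most one. Its eigenvalues therefore exceed $n/8$ for large $n$. Let $P_h$ be the projection on the span of these vectors. It follows that

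$$\|P_h\rho_h\|=O\{(h/n)^{1/2}\log n\},\qquad\|P_{k-1}V_k\|=O\{(k/n)^{1/2}\},\qquad\|P_hu\|_\infty\le C(h/n)^{1/2}\|P_hu\| .$$

Since $-\tilde V=\sum_{k\ge1}V_k/k$, the vector $r_h=-(I-P_h)\tilde V$ equals $(I-P_h)\rho_h$. Using $\|\mu^*\|=O(n^{1/2})$, we get

$$\|r_h\|^2=\tfrac n4S_h+O(\log^2n),\qquad r_h'\mu^*=\tfrac n4T_h+O(h^{1/2}\log n).$$

Partial regression gives $w_h=r_h/(2\|r_h\|^2)$ and $w_h'\mu=d+w_h'\mu^*$. The two expansions in (a) follow, because $h\log n=o(n^{1/2})$. For $l<h$ we have $r_h'r_l=\|r_h\|^2$, so $w_h'w_l=\|w_l\|^2$. This completes (a).

For (b), decompose $u$ into $P_{\bar h}u$ and a multiple of $r_{\bar h}$, and use $\|r_h\|_\infty/\|r_h\|=O\{(h/n)^{1/2}\log n\}$.

For (c), take $u_k=x_k/\|x_k\|$, where $x_k$ is the component of $V_k$ orthogonal to $\mathcal S_{k-1}$. Thus $x_k=(I-P_{k-1})V_k-\beta_kr_{k-1}$, with

$$\beta_k=\frac{r_{k-1}'V_k}{\|r_{k-1}\|^2}=\frac1{kS_{k-1}}+O\Big(\frac{k\log^2n}n\Big).$$

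The estimates above give

$$\|x_k\|^2=\tfrac n4\{S_k/S_{k-1}+o(1)\},\qquad x_k'\mu=x_k'\mu^*=\tfrac n4\tilde\gamma_k+O(k\log^2n).$$

Since $k\log^2n=o(n^{1/2})$, (c) follows. ∎

PROOF OF LEMMA 2. We use Theorem 2 of Moulines and Soulier (1999), in the form quoted by Hurvich (2001, proof of Lemma 4). It applies whenever $\log f^*$ is continuously differentiable. It states that $\varepsilon=\varepsilon^0+\varepsilon^1$, where $\mathrm E\varepsilon_j^0=0$, $\mathrm{Var}\,\varepsilon_j^0=\sigma^2$, $|\varepsilon_j^1|\le C\log(1+j)/j$ almost surely, and

$$|\mathrm{Cov}(\varepsilon_j^0,\varepsilon_k^0)|\le C(\log^2n)\,k^{-2|d|}j^{2|d|-2},\qquad k<j .$$

By Lemma 1(b), $|u'\varepsilon^1|=O(n^{-1/4}\log^2n)$ and $\mathrm{Var}(u'\varepsilon^0)=\sigma^2+O(n^{-1/2}\log^3n)$. This gives the first two moments. It also gives $\mathrm E\|U'\varepsilon\|\le1.1\sigma q^{1/2}$ for large $n$.

We shall prove that, for smooth bounded $F$ and with $C$ independent of $n$,

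$$\mathrm{Var}\,F(\varepsilon)\le C\,\mathrm E\|\nabla F(\varepsilon)\|^2.\tag{13}$$

Such a Poincaré inequality implies $\mathrm P(|F-\mathrm EF|>t)\le Ce^{-ct}$ for all 1-Lipschitz $F$ (Gromov and Milman, 1983). The remaining assertions follow from this.

*The covariance of the Fourier transform.* Put $Z_j=(2\pi nf_j)^{-1/2}\sum_tY_te^{-it\omega_j}$, and regard $Z=(Z_1,\ldots,Z_{\tilde n})$ as a vector in $\mathbb R^{2\tilde n}$. We first show that its covariance matrix lies between $cI$ and $CI$.

The functions $\varphi_j(\omega)=(2\pi n)^{-1/2}\sum_te^{it(\omega-\omega_j)}$ are orthonormal in $L^2(-\pi,\pi)$. With sums over $1\le|j|\le\tilde n$,

$$\mathrm E\Big|\sum a_jZ_j\Big|^2=\|A_fa\|^2,\qquad A_fa=\sum a_j(f/f_j)^{1/2}\varphi_j .$$

Every real linear form in $Z$ is such a sum, so it suffices to prove $\|A_fa\|\asymp\|a\|$.

For the upper bound we may replace $f$ by the comparable function $|\omega|^{-2d}$. Since $|\varphi_j(\omega)|\le Cn^{-1/2}/\big||\omega|-|\omega_j|\big|$,

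$$\big|\{f(\omega)/f_j\}^{1/2}-1\big|\,|\varphi_j(\omega)|\le Cn^{-1/2}\mathcal K(|\omega|,|\omega_j|),\qquad\mathcal K(x,v)=\min(x,v)^{-|d|}\max(x,v)^{|d|-1}.$$

The kernel $\mathcal K$ is symmetric and homogeneous of degree $-1$, and $\int_0^\infty\mathcal K(1,v)v^{-1/2}dv<\infty$. It therefore defines a bounded operator on $L^2(0,\infty)$ (Hardy *et al.*, 1952, Theorem 319). Apply this operator to the step function equal to $n^{1/2}(|a_j|+|a_{-j}|)$ on $[\omega_j,\omega_{j+1})$. We obtain $\|A_fa-\sum a_j\varphi_j\|\le C\|a\|$, which gives the upper bound.

The same bound holds for $1/f$, and $\langle A_fa,A_{1/f}a\rangle=\|a\|^2$. The Cauchy–Schwarz inequality gives the lower bound.

*Reduction to one coordinate.* We may now write $Z=Z^0+c_0G$, where $c_0>0$ is fixed, $G$ is standard normal, and $Z^0$ is an independent Gaussian vector with covariance at most $CI$.

Let $\Phi=F(\varepsilon)$. The gradient of $\mathrm E(\Phi\mid Z^0=z)$ is $c_0^{-1}\mathrm{Cov}(\Phi,G\mid Z^0=z)$. By Bessel's inequality, its squared norm is at most $c_0^{-2}\mathrm{Var}(\Phi\mid Z^0=z)$. The Gaussian Poincaré inequality for $Z^0$ thus gives

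$$\mathrm{Var}\,\Phi\le C\,\mathrm E\,\mathrm{Var}(\Phi\mid Z^0).$$

Given $Z^0$, the $\varepsilon_j$ are independent. Each is a constant plus $2\log W$, where $W$ is the length of a $N(z,I_2)$ vector for some $z\in\mathbb R^2$. Poincaré inequalities tensorize, so it remains to show that, for every $z$,

$$\mathrm{Var}\,\phi(W)\le5\,\mathrm E\{W^2\phi'(W)^2\}.\tag{14}$$

The density of $W$ is $p(r)=re^{-(r^2+|z|^2)/2}I_0(|z|r)$, with $I_0$ the modified Bessel function. It increases on $(0,1)$, so $\int_0^rp\le rp(r)$ there. With $\psi=\phi-\phi(1)$, integration by parts gives $\int_0^1\psi^2p\le2\int_0^1|\psi\phi'|\,rp$. Hence

$$\mathrm E\{\psi(W)^2;W<1\}\le4\,\mathrm E\{W^2\phi'(W)^2;W<1\}.$$

The Gaussian Poincaré inequality gives $\mathrm{Var}\,\phi\{\max(W,1)\}\le\mathrm E\{W^2\phi'(W)^2;W>1\}$. Since $\phi(W)=\phi\{\max(W,1)\}+\psi(W)1_{\{W<1\}}$, adding standard deviations proves (14). ∎

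PROOF OF LEMMA 3. By (2), $b_h$ is normal with variance of exact order $h\tau_h^2/s(h)$. The probability that its modulus is below $h^{-1-\eta/2}$ standard deviations is summable, and almost surely no $b_h$ vanishes. This proves (a).

The sequence $T_h$ has the law of a Brownian motion sampled at the times $t_h\downarrow0$, and $\log(1/t_h)\le Cs(h)\log(2h)$. The law of the iterated logarithm gives $T_h^2\le Ct_h\ell_h$. This proves (b).

The same bound shows that $\tilde\gamma_k=\tau_k[\xi_k+o\{s(k)^{-1/4}\}]$. The first part of (c) now follows from the law of large numbers. For the second, use $\Pi(\chi_q^2\le\alpha q)\le(e\alpha)^{q/2}$ with $q=q_h$ and $\alpha=e^{-2}s(h)^{-1/2}$. If $s(h)\ge h^{1/2}$, the bound is at most $h^{-2}$, because $q_h\ge16$. Otherwise $q_h\ge h^{1/2}$, and it is at most $\exp(-h^{1/2}/2)$. Thus $\sum_{k\in J_h}\xi_k^2\ge e^{-2}q_hs(h)^{-1/2}$ for all large $h$, and (2) completes the proof. ∎

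PROOF OF LEMMA 4. Put $m=\lceil(\log l)^{1/2}\rceil$ and $p_0=l$. Let $p_{j+1}$ be the least $p$ with $t_p\le t_{p_j}/\log l$. Since $t_{p+1}\asymp t_p$,

$$t_l/t_{p_m}\le(C\log l)^m=l^{o(1)}.$$

By (2), $\tau_l^2/\tau_{p_m}^2\le Ct_l/t_{p_m}$, so also $\tau_l/\tau_{p_m}=l^{o(1)}$.

Fix $j<m$, and abbreviate $t=t_{p_j}$, $q=q_{p_j}$ and $J=J_{p_j}$. For large $l$, (2) shows that $J$ ends before $p_{j+1}$, and that

$$t_k-t_{p_{j+1}}\asymp t,\qquad t_k-t_{k'}\asymp(k'-k)t/q\qquad(k,k'\in J,\ k<k').$$

Let $N_j$ count the $k\in J$ with $|T_k|\le t^{1/2}/q$. Let $\mathcal F_j$ be generated by the $\xi_k$ with $k>p_{j+1}$. The event $A_j=\{T_{p_{j+1}}^2\le t\}$ belongs to $\mathcal F_j$, and $\Pi(A_j^c)\le l^{-1/2}$.

On $A_j$, each $k\in J$ is counted with conditional probability of exact order $1/q$. A pair $k<k'$ is counted with conditional probability at most $Cq^{-2}\{(k'-k)/q\}^{-1/2}$. Therefore, on $A_j$,

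$$\mathrm E_\Pi(N_j\mid\mathcal F_j)\ge c,\qquad\mathrm E_\Pi(N_j^2\mid\mathcal F_j)\le C,\qquad\text{and so}\qquad\Pi(N_j>0\mid\mathcal F_j)\ge c .$$

The variables $N_{j'}$ and events $A_{j'}$ with $j'>j$ are $\mathcal F_j$-measurable. Successive conditioning gives

$$\Pi(N_0=\cdots=N_{m-1}=0)\le(1-c)^m+ml^{-1/2}.$$

This is summable along $l=l_i$, since $m\ge i^{1/4}$. Almost surely, then, some $N_j$ is positive for each large $i$. An order $h$ counted by $N_j$ lies in $[l,p_m]$ and satisfies

$$b_h^2\le Cp_j^2t/q^2\le C\tau_{p_j}^2s(p_j)/p_j\le C\tau_l^2s(l)/l .$$

∎

PROOF OF LEMMA 5. Let $e(\omega)=(e^{it\omega})_{t=0}^{n-1}$ and $\Gamma(f)=\int ee^*f$, with integrals over $[-\pi,\pi]$. Put $k_n(\omega,x)=e(\omega)^*\Gamma(f)^{-1}e(x)$ and $\psi=2\delta\rho_K$. The information is

$$\tfrac12\mathrm{Tr}\big[\{\Gamma(f)^{-1}\Gamma(f\psi)\}^2\big]=\tfrac12\iint|k_n(\omega,x)|^2\psi(\omega)\psi(x)f(\omega)f(x)\,d\omega\,dx\le\tfrac12\int k_n(\omega,\omega)\psi^2f\,d\omega .$$

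Here we used $2\psi(\omega)\psi(x)\le\psi(\omega)^2+\psi(x)^2$ and $\int|k_n(\omega,x)|^2f(x)\,dx=k_n(\omega,\omega)$.

The Cauchy–Schwarz inequality gives $\Gamma(f)^{-1}\le(2\pi)^{-2}\Gamma(1/f)$. Let $F_n$ be the Fejér kernel of unit mass, and put $\Psi_n=f\cdot\{F_n*(1/f)\}$. The information is then at most

$$\frac K\pi\int\rho_K^2\Psi_n .\tag{15}$$

Now $F_n(\omega-x)\le C\min[n,\{n(|x|-|\omega|)^2\}^{-1}]$ and $f(x)\asymp|x|^{-2d}$. Fix $\eta\in(0,1/2)$. Where $\big||x|-|\omega|\big|\le\eta|\omega|$, we have $f(\omega)/f(x)\le1+C\eta$. The remaining $x$ contribute at most $C_\eta/(n|\omega|)$ to $\Psi_n(\omega)$, because $|2d|\le2d_0<1$. So there is $B=B(\eta)$ with $\Psi_n\le1+C\eta$ for $|\omega|\ge B/n$.

For $|\omega|<B/n$, the same bound on $F_n$ gives $\Psi_n(\omega)\le C_B|n\omega|^{-2d}$. This range contributes $O(K\log^2n/n)=o(1)$ to (15). Finally, $(K/\pi)\int\rho_K^2=KS_K\le1$. Since $\eta$ is arbitrary, the Lemma follows. ∎
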